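# CONVEXIFYING COORDINATES FOR IRREGULAR INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the failure of a constraint qualification can be cured by describing the same feasible set differently. The setting is a finite system of inequalities in $\mathbb R^n$ with Lipschitzian second derivatives. At the point under study, the system is assumed second-order regular in the sense of Izmailov and Solodov with respect to every nonzero direction satisfying their conditions of tangency. We consider all local descriptions of the feasible set as the $C^1$ preimage of a convex cone with nonempty interior. A description with a Lipschitzian error bound exists if and only if the tangent cone at this one point is convex. A description satisfying Robinson's condition exists if and only if the tangent cone is convex and has nonempty interior. In that case, a change of variables of class $C^{1,1/3}$ makes the feasible set locally convex. The exponent $1/3$ is optimal, already for three polynomial inequalities in three variables. When the tangent cone is convex, we also obtain a multiplier rule that needs no critical direction.

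**Key words.** second-order regularity, constraint qualification, hidden convexity, error bound, Lipschitz stratification

**AMS subject classifications.** 90C30, 49J53, 90C46, 32B20

## 1. Introduction

Let $K$ be a finitely generated closed cone with nonempty interior, and let

$$D=\{x\in\mathbb R^n\mid F(x)\in K\},\tag{1.1}$$

where $F$ has a Lipschitzian second derivative near $\bar x\in D$. Robinson's condition at $\bar x$ requires that $F(\bar x)+F'(\bar x)\xi\in\operatorname{int}K$ for some $\xi$. For points where it fails, Izmailov and Solodov [10] introduced a weaker condition, second-order regularity with respect to a direction. They also defined a cone $H_2(\bar x)$ in terms of the first two derivatives of $F$. If second-order regularity holds for all nonzero $h\in H_2(\bar x)$, then $H_2(\bar x)$ is the tangent cone $T_D(\bar x)$. We make this assumption throughout, except where an example says otherwise.

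Irregularity is a property of the pair $(F,K)$, and it need not be a property of $D$. Without its remainder terms, the main example of [10] is the system $x_1\ge0$, $x_1^2\ge x_2^2$. The same set is given by the regular system $x_1\pm x_2\ge0$. This suggests the question studied here: *which second-order regular systems are regular systems written in an unfortunate way?*

A regular system has a convex tangent cone with nonempty interior. We show that this necessary condition is also sufficient, and that it implies much more: a local diffeomorphism of class $C^{1,1/3}$ maps $D$ onto a convex set (Theorem 4.3). Convexity of the tangent cone alone is equivalent to the existence of a description with a Lipschitzian error bound, which again can be taken of class $C^{1,1/3}$ (Theorem 4.2). In both results the exponent is optimal, even if one allows cones in arbitrary normed spaces (Example 6.1).

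The difficulty comes from constraints whose quadratic parts touch the tangent cone without cutting it. Their cubic terms can carve concave or twisted dents into $D$, whose curvature at $x$ is of order $1/\|x-\bar x\|$. No $C^2$ change of variables can remove such dents, and they may lie along a singular algebraic set. We control them with a convex function whose second derivative blows up at a prescribed rate, in each direction, along a Lipschitz stratification (Theorem 3.1).

Section 5 evaluates the dual of a convex tangent cone explicitly. Section 6 discusses earlier work and gives examples that delimit the results.

All norms on $\mathbb R^n$ are Euclidean, $\mathbb B$ is the closed unit ball, and $d_S$ is the distance to a set $S$. We write $\operatorname{ri}$ and $\operatorname{lin}$ for the relative interior and the linear hull. A mapping is of class $C^{1,\alpha}$ if its derivative is Hölder continuous with exponent $\alpha$. The letters $C$ and $c$ denote positive constants that may change from line to line. The facts we use from real geometry are stated in the appendix.

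## 2. Consequences of second-order regularity

By passing to the facets of $K$ that contain $F(\bar x)$, we may assume that

$$\bar x=0,\qquad K=\mathbb R^m_+,\qquad F=(g_1,\dots,g_m),\qquad F(0)=0.$$

Put $A=F'(0)$ and $P=\{h\mid Ah\ge0\}$. Let $y^1,\dots,y^s$ be nonzero generators of the cone $\Lambda=\{y\ge0\mid A^*y=0\}$, and let

$$q_j(h)=\tfrac12\langle y^j,F''(0)[h]^2\rangle .$$

By the theorems of the alternative, the cone $H_2(0)$ of [10] is

$$H=\{h\in P\mid q_j(h)\ge0,\ j=1,\dots,s\},$$

and our standing assumption of second-order regularity [10, Definition 2.1] reads

$$\forall\,h\in H\setminus\{0\}\quad\exists\,\bar h\in P:\qquad\langle q_j'(h),\bar h\rangle>0,\quad j=1,\dots,s.\tag{2.1}$$

By [10, Theorem 2.2], $T_D(0)=H$.

We shall use the rescaled combinations of constraints

$$\gamma_j(x)=\langle y^j,F(x)\rangle/\|x\|,\qquad\gamma_j(0)=0,$$

which are nonnegative on $D$. Since $F''$ is Lipschitzian, the derivative of order $k=0,1,2$ of $\gamma_j-q_j/\|\cdot\|$ is $O(\|x\|^{2-k})$. In particular, $\gamma_j$ is Lipschitzian near $0$.

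We call $(z,v)$ a *normal pair* if $\|v\|=1$ and $z$ is a nearest point of $D$ to $z+tv$ for some $t>0$.

**Lemma 2.1.** *The following statements hold for all $z\in D\setminus\{0\}$ close to $0$.*

1. *$d_H(z)\le C\|z\|^2$.*
2. *If $(z,v)$ is a normal pair, then*
$$-v=\sum_i\mu_ig_i'(z)+\sum_j\nu_j\gamma_j'(z),\qquad0\le\mu_i,\nu_j\le C,$$
*where only functions vanishing at $z$ have nonzero coefficients.*

*Proof.* We have $Az\ge-C\|z\|^2$ componentwise, and $q_j(z)\ge-C\|z\|^3$. Thus all limit points of $z/\|z\|$ as $z\to0$ belong to $H$. By (2.1) and compactness, there is $\bar h=\bar h(z)\in P$ with

$$\|\bar h\|\le C,\qquad\langle q_j'(z),\bar h\rangle\ge3\|z\|\quad\text{for all }j.$$

Hoffman's lemma gives $h\in P$ with $\|h-z\|\le C\|z\|^2$. For $t\ge0$,

$$q_j(h+t\bar h)\ge-C\|z\|^3+2t\|z\|-Ct^2 .$$

Hence $h+t\bar h\in H$ for $t=C\|z\|^2$, which proves the first statement.

Next let $y\ge0$ satisfy $\langle y,F(z)\rangle=0$, and put $w=F'(z)^*y$. Subtracting elements of $\Lambda$ from $y$ for as long as possible, write

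$$y=\mu+\|z\|^{-1}\sum_j\nu_jy^j,\qquad\mu,\nu\ge0,$$

where the support of $\mu$ contains the support of no nonzero element of $\Lambda$. There are finitely many such supports, so $\|\mu\|\le C\|A^*\mu\|$. By complementarity, only functions vanishing at $z$ have nonzero coefficients, and

$$w=\sum_i\mu_ig_i'(z)+\sum_j\nu_j\gamma_j'(z).$$

It follows that

$$\|\mu\|\le C(\|w\|+\|\nu\|+\|z\|\|\mu\|),\qquad\langle w,\bar h\rangle\ge\sum_j\nu_j-C\|z\|\|\mu\|.$$

For small $z$ these inequalities give $\|\mu\|+\|\nu\|\le C\|w\|$.

The F. John conditions for the nearest point problem provide such a $y$, together with $y_0\ge0$, such that $(y_0,y)\ne0$ and $w=-y_0v$. The last estimate excludes $y_0=0$. Normalizing $y_0=1$ proves the second statement. □

When $H$ is convex, it can be defined by concave functions that are smooth where they are active.

**Lemma 2.2.** *Let $H\ne\{0\}$ be convex, and put $L=\operatorname{lin}P$. There exist $J\subset\{1,\dots,s\}$ and linear mappings $(\ell_j,B_j):\mathbb R^n\to\mathbb R\times\mathbb R^{k_j}$, $j\in J$, whose restrictions to $L$ are surjective, such that $q_j=\ell_j^2-\|B_j\cdot\|^2$ on $L$ and*

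$$H=\{h\in P\mid b_j(h)\ge0,\ j\in J\},\qquad b_j=\ell_j-\|B_j\cdot\|.\tag{2.2}$$

*The functions $b_j$ are all positive at some point of $\operatorname{ri}P$. Moreover, $\|B_jh\|\ge c\|h\|$ whenever $h\in H$ and $b_j(h)=0$.*

*Proof.* We work in $L$. For $h,\bar h$ as in (2.1) and small $t>0$, all $q_j$ are positive at $h+t\bar h$. Hence $H$ has interior points in $L$. If $P=L$, then $H=-H$, so $H=L$ and we take $J=\emptyset$.

Otherwise $0\notin\operatorname{ri}P$. By (2.1), no $q_j$ has a critical point in $H\setminus\{0\}$, so all $q_j$ are positive on $\operatorname{ri}H$. Let $\Delta$ be the part of the boundary of $H$ lying in $\operatorname{ri}P$. Let $J$ consist of those $j$ for which $q_j$ vanishes on a nonempty relatively open subset of $\Delta$.

Fix $j\in J$ and a point $h$ of such a subset. In a suitable neighborhood of $h$, the set $\{q_j>0\}$ is connected, meets $\operatorname{ri}H$, and misses the boundary of $H$. It therefore lies in $H$, and so does every zero $h'$ of $q_j$ near $h$. By convexity,

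$$q_j(h'-h)=-q_j(h'+h)\le0 .$$

Thus $q_j\le0$ on the tangent hyperplane to $\{q_j=0\}$ at $h$, and $q_j$ has exactly one positive eigenvalue. This yields $\ell_j$ and $B_j$. Since $\operatorname{ri}H$ is connected, the sign of $\ell_j$ can be chosen so that $b_j>0$ there.

Hence $H$ is contained in the right-hand side of (2.2). If the inclusion were strict, the interior of the right-hand side would meet $\Delta$ in a nonempty relatively open set. That set is covered by the finitely many closed sets $\{q_j=0\}$, so one of them has interior in it. Its index belongs to $J$, which is impossible because $b_j>0$ there.

Finally, if $h\in H\setminus\{0\}$ and $b_j(h)=0$, then $B_jh\ne0$, since otherwise $h$ would be a critical point of $q_j$. Compactness gives the uniform bound. □

## 3. Convex majorants of curvature

The first result of this section does not involve the constraints. Its model case is $\mathcal F=\{x_1,\dots,x_n\}$, where one can take $a_i=|x_i|$ and a multiple of $\sum|x_i|^{1+\alpha}$ for $\psi$.

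**Theorem 3.1.** *Let $0<\alpha<1$, and let $\mathcal F$ be a finite family of semialgebraic functions on $\mathbb R^n$, not necessarily continuous. There exist a convex function $\psi$ of class $C^{1,\alpha}$ on $\operatorname{int}\mathbb B$, a compact subanalytic set $Z$ of dimension less than $n$, and a constant $C$ with the following property. Near each $x\in\operatorname{int}\mathbb B\setminus Z$, the function $\psi$ and all $f\in\mathcal F$ are of class $C^2$, and there are a basis $e_1,\dots,e_n\in\mathbb B$ and numbers $a_i>0$, depending on $x$, such that*

$$|\langle f'(x),e_i\rangle|\le C|f(x)|/a_i\qquad\forall\,f\in\mathcal F,\ i=1,\dots,n,\tag{3.1}$$

$$\psi''(x)\Big[\sum_i\xi_ie_i\Big]^2\ge\sum_ia_i^{\alpha-1}\xi_i^2\qquad\forall\,\xi\in\mathbb R^n.\tag{3.2}$$

*Proof. Step 1: the numbers $a_i$.* Choose a polynomial $p\ne0$ and an integer $k$ as in Lemma A.2. Let $u$ be the $C^2$ mapping with components $p$ and $p^kf$, $f\in\mathcal F$. Let $\Gamma\subset\mathbb R^N$ be its graph over $\mathbb B$, and let $\Omega\supset\Gamma$ be an open ball centered at $0$. Apply Lemma A.1 to $\Gamma$, $\{0\}$, and the sections of $\operatorname{cl}\Omega$ by the coordinate hyperplanes. Until Step 4, all points belong to $\mathbb R^N$.

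Put $d_j=\min\{1,d_{X^j}\}$ and $d_{-1}=1$. Let $V(x)$ be the set of values at $x$ of the 1-Lipschitzian stratified vector fields on $\operatorname{cl}\Omega$. These fields vanish at $0$, so $V(x)$ is compact, convex, and symmetric. Clearly,

$$V(x)\subset V(y)+\|x-y\|\mathbb B.\tag{3.3}$$

If $y\in X^j\setminus X^{j-1}$ and $T_y$ is the tangent space to its stratum, then

$$c\,d_{j-1}(y)\,(\mathbb B\cap T_y)\subset V(y)\subset T_y.\tag{3.4}$$

For the first inclusion, extend a field that vanishes on $X^{j-1}$ and has a prescribed value at $y$.

By John's theorem, $V(x)$ lies between an ellipsoid, possibly degenerate, and its dilate by $\sqrt N$. Let $a_ie_i$ be the semiaxes, with $a_1\ge\dots\ge a_N\ge0$ and $e_i$ orthonormal. For $\xi=\sum\xi_ie_i$, $r>0$, and $\beta\in\{0,\alpha\}$, define at the point $x$

$$Q_r^\beta(\xi)=\sum_i(a_i+r)^{\beta-1}\xi_i^2 .$$

These forms decrease in $r$, are comparable for comparable values of $r$, and satisfy $r^\alpha Q_r^0\le Q_r^\alpha$.

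Call a positive $C^2$ function $w$ *moderate at scale $r$*, at the point $x$, if

$$\frac{\langle w',\xi\rangle^2}{w^2}+\frac{|w''[\xi]^2|}{w}\le C\,\frac{Q_r^0(\xi)}{r}\qquad\forall\,\xi,$$

with $C$ independent of $x$. This property passes to smaller scales, to sums and products of boundedly many functions, and to real powers. It also passes to $\chi\circ w$ if $|t\chi'(t)|+|t^2\chi''(t)|\le C\chi(t)$. It implies $\|w'\|\le Cw/r$ and $\|w''\|\le Cw/r^2$.

*Step 2: the distance to one sheet of a stratum.* Fix $j$, let $x\in\Omega\setminus X^{j-1}$, and put $R=d_{j-1}(x)$. Call $y\in X^j\setminus X^{j-1}$ a *foot* of $x$ if

$$x-y\perp T_y,\qquad r:=\|x-y\|\le\varepsilon_0R,$$

where $\varepsilon_0\le1/2$ is a small constant. Then $d_{j-1}(y)\ge R/2$. Let $\Pi$ be the orthogonal projector onto $T_y^\perp$. By (3.3) and (3.4), $a_i\|\Pi e_i\|\le r$. Thus, for $r>0$,

$$\|\Pi\xi\|^2\le CrQ_r^0(\xi).\tag{3.5}$$

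If $j\ge1$, test the inclusion $cR(\mathbb B\cap T_y)\subset V(x)+r\mathbb B$ on a unit vector of $T_y$ orthogonal to $e_1,\dots,e_{j-1}$. For small $\varepsilon_0$, this gives $a_j\ge cR$. Hence $\|\Pi e_i\|\le C\varepsilon_0$ for $i\le j$. Since $\dim T_y=j$, we may assume that

$$\|\Pi\xi\|\ge\|\xi\|/2\qquad\forall\,\xi\in\operatorname{lin}\{e_{j+1},\dots,e_N\}.\tag{3.6}$$

Let $\nu$ be a unit normal at $y$, and let $\Sigma$ be the corresponding shape operator, extended by zero on $T_y^\perp$. Extend $\nu$ to a smooth unit normal field along the stratum. For a 1-Lipschitzian stratified field $v$ and nearby points $y'$ of the stratum,

$$|\langle\nu(y')-\nu(y),v(y)\rangle|=|\langle\nu(y'),v(y)-v(y')\rangle|\le\|y'-y\|.$$

Thus $\|\Sigma\xi\|\le1$ for $\xi\in V(y)$. Now (3.4) gives $\|\Sigma\|\le C/R$, and (3.3) then gives

$$\|\Sigma e_i\|\le C/(a_i+R).\tag{3.7}$$

We may assume that $r\|\Sigma\|\le1/2$. By the implicit function theorem, each foot is locally unique and depends on $x$ in a $C^1$ way, with derivative of norm at most 2. The feet of $x$ form a compact discrete set, so their number is bounded independently of $x$ by Lemma A.3.

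Where $r>0$, the function $r=r(x)$ is of class $C^2$. With $\nu=(x-y)/r$, the usual formulas are

$$r'=\nu,\qquad r''[\xi]^2=\frac{\|\Pi\xi\|^2-\langle\nu,\xi\rangle^2}{r}-\langle\tilde\Sigma\xi,\xi\rangle,\qquad\tilde\Sigma=(I-r\Sigma)^{-1}\Sigma .$$

The operator $\tilde\Sigma$ is symmetric and also satisfies (3.7). Its $(i,l)$ entry is therefore at most $C(a_i+R)^{-1/2}(a_l+R)^{-1/2}$ in modulus, so $|\langle\tilde\Sigma\xi,\xi\rangle|\le CQ_R^0(\xi)$. Together with (3.5), this shows that $r$ is moderate at scale $r$, and that

$$(r^{1+\alpha})''[\xi]^2\ge\alpha r^{\alpha-1}\|\Pi\xi\|^2-CQ_R^\alpha(\xi).$$

Write $\xi=\xi^1+\xi^2$, where $\xi^1$ collects the components with $i\le j$. Since $a_i\ge cR$ for these components, (3.5) gives

$$r^{\alpha-1}\|\Pi\xi^1\|^2\le CQ_r^\alpha(\xi^1)\le CQ_R^\alpha(\xi).$$

By (3.6), $Q_r^\alpha(\xi^2)\le8r^{\alpha-1}(\|\Pi\xi\|^2+\|\Pi\xi^1\|^2)$. We conclude that, as quadratic forms,

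$$(r^{1+\alpha})''\ge cQ_r^\alpha-CQ_R^\alpha.\tag{3.8}$$

*Step 3: induction on the dimension.* For $j=-1,0,\dots,n-1$ we construct two functions, both of class $C^2$ on $\Omega\setminus X^j$:

- a function $\rho_j$ on $\Omega\setminus X^j$ that is comparable to $d_j$ and moderate at scale $d_j$;
- a convex function $\phi_j\in C^{1,\alpha}(\Omega)$ with $\phi_j''\ge Q_{d_j}^\alpha$ off $X^j$.

Start with $\rho_{-1}=1$ and $\phi_{-1}=\|\cdot\|^2$. Given $\rho=\rho_{j-1}$, choose $\varepsilon>0$ such that $12\varepsilon\rho\le\varepsilon_0R$ everywhere. Take a smooth nondecreasing $\chi$ with $\chi(t)=t$ for $t\le\varepsilon$ and $\chi(t)=2\varepsilon$ for $t\ge3\varepsilon$. For each foot $y$ put $w_y=\chi(r/\rho)$, which is moderate at scale $r$ where $r>0$. Summing over the feet of $x$, define

$$\rho_j=\rho\Big(1+\sum_y\big(w_y^{-1}-(2\varepsilon)^{-1}\big)\Big)^{-1},\qquad\Theta=\sum_y\big((\rho w_y)^{1+\alpha}-(2\varepsilon\rho)^{1+\alpha}\big).$$

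Feet with $r\ge\varepsilon_0R/4$ contribute nothing, so both functions are of class $C^2$ off $X^j$.

If $d_j<\varepsilon\rho$, a nearest point of $X^j$ is a foot. Otherwise $d_j$ is comparable to $R$. In both cases $\rho_j$ is comparable to $d_j$. The expression inverted in its definition is comparable to $1+\sum_yw_y^{-1}$ and has the same derivatives. Hence $\rho_j$ is moderate at scale $d_j$.

For a foot with $r<\varepsilon\rho$ we have $\rho w_y=r$, and (3.8) applies. Every other power occurring in $\Theta$ is $O(R^{1+\alpha})$ and moderate at scale $R$, so its second derivative is at least $-CQ_R^\alpha$. Considering the same two cases, we obtain

$$\Theta''\ge cQ_{d_j}^\alpha-CQ_R^\alpha\quad\text{off }X^j.\tag{3.9}$$

We have $|\Theta|\le CR^{1+\alpha}$ and $\|\Theta'\|\le CR^\alpha$. Thus $\Theta$, extended by zero to $X^{j-1}$, is of class $C^1$. The same bound gives the Hölder estimate for $\Theta'$ at two points whose distance is at least a small fixed multiple of the larger of their values of $R$.

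For closer points, each contributing foot continues along the segment joining them. Along this segment $r$ is 1-Lipschitzian, and the first and second derivatives of $(\rho w_y)^{1+\alpha}$ are $O(r^\alpha)$ and $O(r^{\alpha-1})$. Use the first bound if the segment is longer than half the larger endpoint value of $r$, and the second bound otherwise. This gives the Hölder estimate for this term. The term $\rho^{1+\alpha}$ is treated in the same way. Thus $\Theta\in C^{1,\alpha}(\Omega)$.

By (3.9), the function $\phi_j=C_1\Theta+C_2\phi_{j-1}$ satisfies $\phi_j''\ge Q_{d_j}^\alpha$ off $X^j$ for suitable constants. It is convex by Lemma A.3.

*Step 4: return to $\mathbb R^n$.* Let $Z$ be the union of $\{p=0\}\cap\mathbb B$ and the projection of $X^{n-1}$ to $\mathbb R^n$. For $x\in\operatorname{int}\mathbb B\setminus Z$, the point $(x,u(x))$ lies in an $n$-dimensional stratum contained in $\Gamma$. By (3.4), the first $n$ axes at this point span the tangent space to $\Gamma$, and $a_n\ge cd_{n-1}$. Write these axes as $(e_i,u'(x)e_i)$, where now $e_i\in\mathbb R^n$.

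Each coordinate of a stratified field vanishes on the corresponding coordinate hyperplane. For a 1-Lipschitzian field, its modulus is therefore at most the distance to that hyperplane. Hence

$$a_i|\langle u_l'(x),e_i\rangle|\le|u_l(x)|$$

for every component $u_l$ of $u$. Each $f\in\mathcal F$ is a quotient $u_l/p^k$, so (3.1) follows.

Finally, $\phi_{n-1}$ is convex and Lipschitzian, and $u$ is of class $C^2$. For large $C$, the function $\phi_{n-1}(x,u(x))+C\|x\|^2$ is therefore convex and of class $C^{1,\alpha}$. Off $Z$, its second derivative in a direction $\xi$ is at least $\phi_{n-1}''[(\xi,u'(x)\xi)]^2$. A multiple of it satisfies (3.2). □

We now apply this theorem to a family that includes approximate Lagrange multipliers, regarded as functions of the point.

**Proposition 3.2.** *Let $H\ne\{0\}$ be convex. There exist a strongly convex $\psi\in C^{1,1/3}(\operatorname{int}\mathbb B)$ with $\psi(0)=0$ and $\psi'(0)=0$, a compact subanalytic set $Z$ of dimension less than $n$, and constants $\varepsilon,C>0$, all depending only on $F'(0)$ and $F''(0)$, with the following property. If $q\in\{q_1,\dots,q_s\}$, $x\in\operatorname{int}\mathbb B\setminus Z$, and*

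$$\delta:=|q(x)|+\|x\|d_H(x)<\varepsilon\|x\|^2,\tag{3.10}$$

*then, as quadratic forms,*

$$\big(q/\|\cdot\|\big)''(x)\le C\,\delta^{1/3}\|x\|^{-1}\psi''(x).\tag{3.11}$$

*Proof.* Add the linear functions defining $P$ to the list of the $b_j$ in Lemma 2.2. Then $H$ is given by concave inequalities $b_j\ge0$.

Fix $q$, and let $x$ satisfy (3.10). Let $h$ minimize $q+\|\cdot-x\|^2$ over $H$. Since $q\ge0$ on $H$, comparison with the projection of $x$ onto $H$ gives

$$q(h)+\|h-x\|^2\le C\delta.$$

For small $\varepsilon$, Lemma 2.2 shows that each $b_j$ active at $h$ is smooth on the segment $[h,x]$, with $\|b_j''\|\le C/\|x\|$. The nonlinear $b_j$ are positive at a point $e\in P$, so there are multipliers with

$$q'(h)+2(h-x)=\sum_j\lambda_jb_j'(h),\qquad\lambda_j\ge0,\qquad\lambda_jb_j(h)=0.\tag{3.12}$$

They can be chosen with $\lambda_j\le C\|x\|$. Indeed, $\langle b_j'(h),e\rangle\ge b_j(e)\ge0$, so pairing (3.12) with $e$ bounds the multipliers of the nonlinear constraints. The remaining multipliers can be supported on linearly independent gradients.

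Put $E=q'(x)-\sum\lambda_jb_j'(x)$ and $W=q''-\sum\lambda_jb_j''(x)$, omitting terms with $\lambda_j=0$. Then

$$\|E\|\le C\sqrt\delta,\qquad\|W\|\le C,\qquad q''\le W,\qquad\sum_j|\lambda_jb_j(x)|\le C\delta.\tag{3.13}$$

The first three relations follow from (3.12) and concavity. For the last one, each term satisfies $\lambda_jb_j(x)\ge-C\|x\|d_H(x)\ge-C\delta$, while concavity and (3.12) give

$$\sum_j\lambda_jb_j(x)\le\langle q'(h)+2(h-x),x-h\rangle\le q(x)-q(h)+C\|x-h\|^2\le C\delta .$$

By semialgebraic choice, we may take $h$ and the $\lambda_j$, and hence $E$, to be semialgebraic functions of $x$ on the open set (3.10). Extend them by zero. Let $\mathcal F$ consist of the $b_j$ and, for every $q$, of $q$ itself, the $\lambda_j$, and the components of $E$. Apply Theorem 3.1 with $\alpha=1/3$. Add $\|\cdot\|^{4/3}$ to the resulting function and subtract its affine part at $0$. This defines $\psi$, and in addition to (3.2) we have

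$$\|\xi\|^2\le C\|x\|^{2/3}\psi''(x)[\xi]^2.\tag{3.14}$$

At $x\notin Z$, differentiation of $E$ gives

$$W[e_i,e_k]=\langle E'e_i,e_k\rangle+\sum_j\langle\lambda_j',e_i\rangle\langle b_j',e_k\rangle .$$

Since $W$ is symmetric, we may assume that $a_i\ge a_k$. Put $t=\delta/(a_ia_k)$. By (3.1) and (3.13),

$$|W[e_i,e_k]|\le C\min\{1,\sqrt t+t\}\le Ct^{1/3}.$$

For $\xi=\sum\xi_ie_i$, it follows from (3.2) that

$$q''[\xi]^2\le C\delta^{1/3}\Big(\sum_i|\xi_i|a_i^{-1/3}\Big)^2\le C\delta^{1/3}\psi''(x)[\xi]^2.$$

Similarly, $|\langle q'(x),e_i\rangle|\le C\min\{\|x\|,\delta/a_i\}\le C\|x\|^{2/3}(\delta/a_i)^{1/3}$. With (3.14), this gives

$$|\langle q'(x),\xi\rangle|\,\|\xi\|\le C\|x\|\delta^{1/3}\psi''(x)[\xi]^2.$$

Finally,

$$\big(q/\|\cdot\|\big)''(x)[\xi]^2\le\frac{q''[\xi]^2}{\|x\|}+\frac{2|\langle q'(x),\xi\rangle|\|\xi\|}{\|x\|^2}+\frac{C\delta\|\xi\|^2}{\|x\|^3}.$$

The first two terms have just been estimated. For the third, use (3.14) and $\delta^{2/3}\le C\|x\|^{4/3}$. This proves (3.11). □

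## 4. Regular descriptions

**Definition 4.1.** A *description* of $D$ at $0$ consists of a closed convex cone $\tilde K$ with nonempty interior in a normed space, and a $C^1$ mapping $G$ into that space, such that $D$ coincides with $G^{-1}(\tilde K)$ near $0$. It is *regular* if it satisfies Robinson's condition at $0$. It is *subregular* if $d_D(x)\le Cd_{\tilde K}(G(x))$ for all $x$ near $0$.

In either case, the standard formula

$$T_D(0)=\{h\mid G'(0)h\in T_{\tilde K}(G(0))\}\tag{4.1}$$

holds. In the subregular case it is immediate from the error bound. For the regular case, see [5, 10].

**Theorem 4.2.** *Let $K$ be finitely generated, let $F''$ be Lipschitzian near $0$, and let* (2.1) *hold. The following statements are equivalent.*

1. *The cone $H$ is convex.*
2. *The set $D$ has a subregular description at $0$.*
3. *Near $0$ there are convex functions $\varphi$ and $\Psi$, with $\Psi$ of class $C^{1,1/3}$, such that*
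$$c\,d_D\le\varphi-\Psi\le C\,d_D.$$

*If they hold, there is a subregular description of class $C^{1,1/3}$ with values in $\mathbb R^{n+2}$.*

*Proof.* Statement 2 implies statement 1 by (4.1).

Suppose that statement 3 holds. Restrict $\varphi$ to a small closed ball, let $\tilde K$ be the closed conic hull of $\{1\}\times\operatorname{epi}\varphi$, and put $G(x)=(1,x,\Psi(x))$. Near $G(0)$, the cone $\tilde K$ is the epigraph of the Lipschitzian function $(t,x)\mapsto t\varphi(x/t)$. Hence this description is subregular.

It remains to derive statement 3 from statement 1. If $H=\{0\}$, then $0$ is isolated in $D$, and we take $\varphi=\|\cdot\|$ and $\Psi=0$. Otherwise, define

$$\theta(x)=\max\Big\{0,\ \max_i(-g_i(x)),\ \max_j(-\gamma_j(x)),\ M_1d_H(x)-M_2\|x\|^2\Big\}.$$

The constants are chosen as follows. Since $q_j\ge0$ on $H$, we have $-\gamma_j(x)\le C_0(d_H(x)+\|x\|^2)$ near $0$. Put $M_1=C_0+1$. By Lemma 2.1, we can choose $M_2$ so that $\theta$ vanishes on $D$ near $0$. As $\theta$ is Lipschitzian, $\theta\le Cd_D$.

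Let $\psi$ be given by Proposition 3.2. We claim that $\varphi=\theta+M\psi$ is convex near $0$ for large $M$.

Suppose that $-\gamma_j$ attains the maximum at $x\ne0$. Comparing it with the first and last entries gives

$$d_H(x)<C\|x\|^2,\qquad|q_j(x)|<C\|x\|^3.$$

On the open set defined by these inequalities, $\delta\le C\|x\|^3$. By (3.11), and because $\gamma_j-q_j/\|\cdot\|$ has a bounded second derivative, we have $\gamma_j''\le M\psi''$ at all points of this set that are close to $0$ and outside $Z$. By Lemma A.3, $M\psi-\gamma_j$ is convex near $x$.

Every other entry in the definition of $\theta$ becomes convex after adding $M\psi$, since $\psi$ is strongly convex and $d_H$ is convex. Thus $\varphi$ is locally convex on a punctured ball. It is continuous and attains its minimum at $0$, so it is also convex on segments through $0$. This proves the claim.

Let $(z,v)$ be a normal pair with $z$ close to $0$. Then

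$$\theta(x)\ge c\langle v,x-z\rangle+o(\|x-z\|)\quad\text{as }x\to z,$$

with $c$ independent of the pair. For $z\ne0$ this follows from the second statement of Lemma 2.1. For $z=0$, the vector $v$ is nonpositive on $T_D(0)=H$, so it follows from $d_H(x)\ge\langle v,x\rangle$.

Hence $cv+M\psi'(z)$ is a subgradient of the convex function $\varphi$ at $z$. Put

$$\Delta_\psi(x,z)=\psi(x)-\psi(z)-\langle\psi'(z),x-z\rangle,$$

so that $0\le\Delta_\psi(x,z)\le C\|x-z\|^{4/3}$. The subgradient inequality becomes

$$\theta(x)\ge c\langle v,x-z\rangle-M\Delta_\psi(x,z)\tag{4.2}$$

for all $x$ in a fixed neighborhood of $0$.

For $x\notin D$, let $z$ be a nearest point of $D$ and $v=(x-z)/\|x-z\|$. Then (4.2) gives $\theta(x)\ge c\,d_D(x)-Cd_D(x)^{4/3}$. Statement 3 follows with $\Psi=M\psi$. □

**Theorem 4.3.** *Under the assumptions of Theorem* 4.2, *the following statements are equivalent.*

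1. *The cone $H$ is convex and has nonempty interior.*
2. *The set $D$ has a regular description at $0$.*
3. *There exist a compact convex set $S$ with nonempty interior and a local diffeomorphism $\Phi$ of class $C^{1,1/3}$, with $\Phi(0)=0$ and $\Phi'(0)=I$, such that $D$ coincides with $\Phi^{-1}(S)$ near $0$.*

*If they hold, one can take $\Phi(x)=x+\kappa\psi(x)e$ for any sufficiently large $\kappa$, where $\psi$ and $e$ depend only on $F'(0)$ and $F''(0)$.*

*Proof.* Statement 3 gives the regular description with $G=(1,\Phi)$ and $\tilde K$ the conic hull of $\{1\}\times S$. Statement 2 implies statement 1, since the vector $\xi$ in Robinson's condition is interior to the cone (4.1).

Assume statement 1, and fix $e\in\operatorname{int}H$. By (4.2), for all $x\in D$ and all normal pairs $(z,v)$ with $x$ and $z$ close to $0$,

$$\langle v,x-z\rangle\le C_1\Delta_\psi(x,z).\tag{4.3}$$

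Any limit $\bar v$ of such vectors $v$ as $z\to0$ satisfies $\langle\bar v,x\rangle\le C\|x\|^{4/3}$ on $D$ near $0$. It is therefore a unit vector that is nonpositive on $H$. Hence $\langle v,e\rangle\le-2c_1$ for some $c_1>0$ and all normal pairs close to $0$.

Take $\kappa\ge C_1/c_1$ and define $\Phi$ as in the statement. For a normal pair $(z,v)$, define $w$ by $\Phi'(z)^*w=v$. If $z$ is small, then $w$ is close to $v$, so $\langle w,e\rangle\le-c_1$. Direct calculation gives

$$\langle w,\Phi(x)-\Phi(z)\rangle=\langle v,x-z\rangle+\kappa\langle w,e\rangle\Delta_\psi(x,z).\tag{4.4}$$

Let $U$ be a small closed ball around $0$, and put $S=\operatorname{conv}\Phi(D\cap U)$. By (4.3) and (4.4), the affine function $\langle w,\cdot-\Phi(z)\rangle$ is nonpositive on $S$.

Now let $x\notin D$ be close to $0$. Let $z$ be a nearest point of $D$ and $v=(x-z)/\|x-z\|$. The right-hand side of (4.4) is at least $\|x-z\|-C\|x-z\|^{4/3}>0$, so $\Phi(x)\notin S$. Thus $D=\Phi^{-1}(S)$ near $0$. Since $T_S(0)=H$, the set $S$ has nonempty interior. □

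## 5. Optimality conditions

Let $f$ be differentiable at $0$. If $0$ is a local minimizer of $f$ on $D$, then

$$\langle f'(0),h\rangle\ge0\qquad\forall\,h\in H.\tag{5.1}$$

The multiplier rule of [10, Theorem 3.2] starts from a direction for which (5.1) holds as an equality, and its multipliers depend on that direction. When $H$ is convex, these roles can be exchanged. The singular multipliers $y^j$ are fixed in advance, and the directions are the unknowns.

**Theorem 5.1.** *Under the assumptions of Theorem* 4.2, *let $H\ne\{0\}$ be convex. In the notation of Lemma* 2.2, *put $\mathcal L_j=\{h\in L\mid\ell_j(h)\ge\|B_jh\|\}$. Then* (5.1) *holds if and only if there exist $y\ge0$ and $h^j\in\mathcal L_j$, $j\in J$, such that*

$$f'(0)=(F'(0))^*y+\sum_{j\in J}(F''(0)[h^j])^*y^j.\tag{5.2}$$

*Proof.* The cones $P$ and $\mathcal L_j$ have a common relative interior point. Hence the dual of their intersection $H$ is the sum of their duals [17, Corollary 16.4.2]. The dual of $P$ is $A^*\mathbb R^m_+$, and it contains $L^\perp$.

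The second-order cone is self-dual and $(\ell_j,B_j)$ is surjective on $L$. Thus the linear functionals on $L$ that are nonnegative on $\mathcal L_j$ are exactly

$$\xi\mapsto2\big(\ell_j(h)\ell_j(\xi)-\langle B_jh,B_j\xi\rangle\big)=\langle y^j,F''(0)[h,\xi]\rangle,\qquad h\in\mathcal L_j.$$

This gives (5.2). □

In this case, therefore, (5.1) is equivalent to the solvability of a system of linear and second-order cone constraints.

## 6. Comparisons and examples

The theory of [10] was extended to inclusions with arbitrary closed convex sets by Arutyunov, Avakov, and Izmailov [1]. It was placed in the framework of metric pseudo-regularity by Gfrerer [8] and developed further by Benko and Mehlitz [3]. The estimates in Lemma 2.1 are of a kind familiar from that theory. These works analyze the constraints as they are given. To our knowledge, they do not ask whether the same set has a regular description.

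Local normal forms for feasible sets are known under other hypotheses. Under constraint nondegeneracy, the feasible set is locally diffeomorphic to its tangent cone [16]. Generalizations of the Morse lemma treat 2-regular mappings [9]. Condition (2.1), in contrast, asks for no linear independence, and the active constraints may be tangent to one another.

A set of positive reach is locally diffeomorphic to a convex body near a point with a full-dimensional tangent cone; see Lytchak [12]. The shear in Theorem 4.3 is modeled on the classical device for that case, in which $\psi$ is quadratic. Our sets need not have positive reach, as Example 6.1 shows.

Finite-dimensional regular descriptions belong to the theory of amenable sets [18]. Lewis, Nicolae, and Tian [11] derive geometric consequences of amenability, whereas Theorem 4.3 gives a criterion for it. Inequalities such as (4.3) are studied under the names of subsmoothness [2] and the lower-$C^{1,\alpha}$ property [6]. The functional representations in those papers use maxima of infinite families of smooth functions.

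Theorem 3.1 rests on the Lipschitz stratifications of Mostowski [13] and Parusiński [14, 15]. The idea of bounding logarithmic derivatives along stratified Lipschitz fields is also theirs. We have not seen the convex function of Theorem 3.1 in the literature.

**Example 6.1** (the exponent $1/3$ is optimal). Let $D\subset\mathbb R^3$ be given by

$$x_1\ge0,\qquad x_3\ge0,\qquad x_1x_3+x_2^2-x_1^3\ge0.$$

Here $q(h)=h_1h_3+h_2^2$ and $H=P=\{h_1\ge0,\ h_3\ge0\}$. Condition (2.1) holds with $\bar h=(h_3,h_2,h_1)$, so Theorem 4.3 applies.

For $t>0$, the points $x^\pm=(t,\pm t^{3/2},0)$ are feasible. At their midpoint $x^0$, the third constraint function equals $-t^3$, and its gradient is $O(t)$ within distance $t$ of $x^0$. Hence $d_D(x^0)\ge ct^2$.

If $(G,\tilde K)$ is a subregular description of class $C^{1,\alpha}$, then convexity of $\tilde K$ gives

$$ct^2\le C\big\|G(x^0)-\tfrac12(G(x^+)+G(x^-))\big\|\le Ct^{3(1+\alpha)/2}.$$

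Thus $\alpha\le1/3$. Regular descriptions are subregular, so the bound also applies to them and to convexifying diffeomorphisms. In particular, none of these can be of class $C^2$.

**Example 6.2** (Theorems 4.2 and 4.3 differ). For the system $x_1\ge0$, $x_1^2-x_2^2\pm x_3\ge0$, we have $H=\{h_1\ge|h_2|,\ h_3=0\}$, and (2.1) holds with $\bar h=(1,0,0)$. This set has a subregular description but no regular one.

**Example 6.3** (the new cone cannot always be finitely generated). Let

$$D=\{x\in\mathbb R^4_+\mid x_1x_3+x_2x_4\ge x_1^3\}.$$

Then $H=\mathbb R^4_+$, and (2.1) holds with $\bar h=(1,1,1,1)$. For $\sigma,t>0$, the boundary of $D$ is smooth at $(t,\sigma t,t^2/2,t^2/(2\sigma))$. As $t\to0$, the direction of its inner normal tends to that of $(0,0,1,\sigma)$.

Suppose that finitely many $C^1$ inequalities satisfying Robinson's condition described $D$. Each of these normals would be parallel to the gradient of an active constraint, and those gradients are nonzero at $0$. Only finitely many limiting directions could then occur. Thus $D$ has no such description, although its tangent cone is an orthant.

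**Example 6.4** (condition (2.1) cannot be dropped). For $D=\{x_1^2\ge x_2^4\}$ we have $H=T_D(0)=\mathbb R^2$, and (2.1) fails at $h=(0,1)$. The feasible points $(\pm t^2,t)$ are at distance $2t^2$, and their midpoint is at distance at least $ct^2$ from $D$. A subregular description would make the latter distance $o(t^2)$, by the argument of Example 6.1. Hence none exists.

**Example 6.5** (Theorem 4.3 fails for general cones $K$). Let $\omega$ be the convex function that equals $t^2$ outside $(0,1)$ and interpolates $t^2$ linearly between the nodes $1/k$, $k=1,2,\dots$. Let $K$ be the closed conic hull of

$$\{(1,y_1,y_2,y_3)\mid y_1\ge0,\ y_2\ge0,\ y_3\ge\omega(y_1)\},$$

and let $F(x)=(1,x_1,x_2,x_1^2+x_1x_2+x_2^2)$. Then

$$D=\{x\in\mathbb R^2_+\mid x_1x_2+x_2^2\ge\omega(x_1)-x_1^2\}.$$

Since $\omega(t)-t^2=O(t^4)$, we have $T_D(0)=H_2(0)=\mathbb R^2_+$. Definition 2.1 of [10] holds for every nonzero $h\ge0$, with $\bar h=(0,1)$ and a small positive $\bar\xi$.

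For $k\ge2$, the boundary of $D$ has a corner at $(1/k,0)$ with one-sided slopes $-1/(k+1)$ and $1/(k-1)$. The exterior angles at these corners have infinite sum. A $C^1$ diffeomorphism changes them by bounded factors, while the exterior angles of a planar convex set sum to at most $2\pi$. Thus no $C^1$ change of variables makes $D$ convex near $0$.

## Appendix. Auxiliary results

The first lemma combines the existence of Lipschitz stratifications with their characterization by extension of vector fields [13, 14, 15].

**Lemma A.1.** *Let $\Omega\subset\mathbb R^N$ be an open ball. Let finitely many compact subanalytic subsets of $\operatorname{cl}\Omega$ be given, one of which is a point. There exist compact subanalytic sets*

$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^N=\operatorname{cl}\Omega$$

*and a constant $C$ with the following properties.*

1. *Each $X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional manifold. Its connected components are called strata, and each of the given sets is a union of strata.*
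2. *Call a vector field stratified if at each point it is tangent to the stratum through that point. If $j\ge1$ and $X^{j-1}\subset W\subset X^j$, then every stratified field on $W$ with Lipschitz constant $l$ extends to a stratified field on $\operatorname{cl}\Omega$ with Lipschitz constant $Cl$.*

The next lemma follows from the generic smoothness of semialgebraic functions and from Łojasiewicz's inequality, applied to each function and its derivatives [4, section 2.6].

**Lemma A.2.** *For a finite family $\mathcal F$ of semialgebraic functions on $\mathbb R^n$, there exist a polynomial $p\ne0$ and a positive integer $k$ such that $p^kf\in C^2(\mathbb R^n)$ for all $f\in\mathcal F$.*

Compact subanalytic sets and semialgebraic sets are definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$ [7]. This gives the first statement below. The second follows because almost every segment meets $Z$ in finitely many points.

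**Lemma A.3.** *The finite members of a family of sets definable in $\mathbb R_{\mathrm{an}}$ have bounded cardinality. If a $C^1$ function on an open convex subset of $\mathbb R^N$ is of class $C^2$, with positive semidefinite second derivative, off a compact subanalytic set $Z$ of dimension less than $N$, then it is convex.*
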